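\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,float,algorithm,algorithmic,appendix,hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{exm}[theorem]{Example}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\F}{\mathcal{F}}
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}

\title{\bf Beyond LogSpecT: Exact Recovery of Non-Bipartite Graphs and Trees from Stationary Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stationary graph signals reveal the eigenspaces of a graph and hide its eigenvalues. A connected triangle-free graph, unless it is a star, shares its eigenspaces with a continuum of other graphs, and the convex models \textit{SpecT} and \textit{LogSpecT} can select a wrong one. We prove that a single odd cycle, of any length, is enough to remove this ambiguity. For every connected non-bipartite graph on $m$ nodes and almost all positive edge weights, the weighted graph can be computed up to scale from its eigenspaces in $\mathcal{O}(m^3)$ operations. It is also the unique sparsest graph with those eigenspaces. Uniqueness and polynomial-time recovery hold for trees as well, apart from one explicit family of diameter three. The proofs rest on an exact description of the ambiguity for every connected topology: the zero-diagonal polynomials in a generic adjacency matrix are spanned by consecutive odd powers of it. In the non-bipartite case they form a generalized Reed--Solomon code, from which the hidden eigenvalues can be read off.
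\end{abstract}

\section{Introduction}
A basic problem of Graph Signal Processing is to infer a graph from signals observed on its nodes. In the stationary model, the signals are white noise passed through an unknown polynomial filter. Their covariance matrix typically has the same eigenspaces as the adjacency matrix, and it carries no further information about the graph.

Segarra, Marques, Mateos and Ribeiro \cite{SMMR} proposed to search for the sparsest graph with the observed eigenvectors, and relaxed this problem to the linear program \textit{SpecT}. Liu, Zhu and So \cite{LZS} replaced its normalization by a log barrier. They proved that the robust version of their model \textit{LogSpecT} converges to the ideal one, and they left open when the ideal models return the true graph. In their experiments both models are nearly perfect on Erd\H{o}s--R\'enyi graphs, while Barab\'asi--Albert trees are harder.

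There is a simple obstruction. If a graph with adjacency matrix $A$ has no triangle, then $A+tA^3$ is an adjacency matrix with the same eigenspaces for every $t\ge0$. Such graphs are not identifiable in the sense of \cite{DCER}. This leads to the question:
\begin{center}
\textit{Can a graph be recovered exactly from stationary signals even when\\ infinitely many graphs explain them equally well?}
\end{center}
For generic weights, we show that the answer is yes for all connected non-bipartite graphs and for all trees outside one family.

\subsection{Contributions}
Firstly, we show that SpecT and LogSpecT can fail on every connected triangle-free topology other than a star (Proposition \ref{prop-fail}). We then determine the ambiguity exactly, for every connected topology (Theorem \ref{thm-structure}). The main step is a combinatorial theorem on nested covers by edges and odd cycles (Theorem \ref{thm-order}).

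Secondly, we prove that the sparsest-graph formulation is exact for generic weights on every connected non-bipartite graph, however dense. We also determine precisely the trees for which this holds (Theorem \ref{thm-main}).

Finally, we show that the sparsest graph can be found in polynomial time in these cases. For non-bipartite graphs the algorithm is in closed form and has no hyperparameter (Theorem \ref{thm-algo}).

\subsection{Related Work}
The exact recovery conditions in \cite{SMMR} are a rank condition, which forces the feasible set to be a single point, and a dual certificate for the $\ell_1$ relaxation. Both must be checked on the eigenvectors of the instance. The same rank is studied for quantum walks in \cite{CGGZ}, where the zero diagonal of odd powers is used to bound it for bipartite graphs. The guarantees in \cite{NWM,LZS} control the effect of finitely many samples. The identifiability result in \cite{HRL} assumes that the filter is known.

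The closest work is that of De Castro, Espinasse and Rochet \cite{DCER}. They ask when, for generic weights on a given support, the only symmetric zero-diagonal matrices commuting with $A$ are its multiples. They show that nonsingular induced subgraphs of all orders $3,\dots,m-1$ are necessary, and that a nested sequence of them is sufficient. We take from them the use of nested principal minors. Our subject is the graphs that fail their necessary condition. We prove that the orders that do occur can always be nested, and we recover the graph although the linear system has many solutions.

Nested covers of graphs with a self-loop appear in \cite{KB}, and rescaling a matrix along nested minors goes back to \cite{FF}. The first half of our algorithm is the Sidelnikov--Shestakov attack on Reed--Solomon codes \cite{SS}. Counting transcendence degrees to compare two supports is familiar from rigidity theory \cite{GTT}. Other generic properties of eigenvectors on a fixed support are proved in \cite{PGPR}.

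\subsection{Notation}
We write $[m]=\{1,\dots,m\}$. The indicator vector of a set $U$ is $\one_U$, and $A[U]$ is the principal submatrix on $U$. The number of nonzero entries of $S$ is $\|S\|_0$. For symmetric $A$, negative powers are powers of the pseudo-inverse, and $\R[A]$ is the space of real polynomials in $A$. Two symmetric matrices have the same eigenspaces exactly when $\R[S]=\R[A]$. The symbol $\propto$ means equality up to a nonzero scalar.

\section{Preliminaries}
Let $G=([m],E)$ be a connected simple graph with $m\ge2$, and let
\[
\mathcal{S}=\{S\in\R^{m\times m}: S=S^\top,\ \diag(S)=0,\ S\ge0\}.
\]
The true adjacency matrix $A\in\mathcal{S}$ has positive weights exactly on $E$. We call $A$ \textit{generic} if these weights are algebraically independent over $\Q$. Weights drawn from any density are generic with probability one.

A stationary signal is $x=h(A)w$, where $h$ is a polynomial and $w$ has mean zero and identity covariance. Its covariance is $C_\infty=h(A)^2$. We assume that the filter is \textit{separating}, meaning that $h^2$ is injective on the spectrum of $A$. This holds, for example, for $h(A)=\exp(tA)$ with $t\ne0$. Then $\R[C_\infty]=\R[A]$, and the sparsest-graph problem is
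\begin{equation}\label{P0}\tag{$\mathrm{P}_0$}
\min_S\ \|S\|_0\quad\text{s.t.}\quad S\in\mathcal{S},\ \ \R[S]=\R[C_\infty].
\end{equation}
Its feasible points are the graphs that produce $C_\infty$ through some separating filter.

The two convex models work over $\{S\in\mathcal{S}: SC_\infty=C_\infty S\}$. SpecT minimizes $\one^\top S\one$ subject to $(S\one)_i=1$ at a chosen node $i$. LogSpecT minimizes $\one^\top S\one-\alpha\one^\top\log(S\one)$, where $\alpha>0$.

\section{Failure of the Convex Models and the Structure of the Ambiguity}
We begin with the shortest odd cycle that is not a triangle.

\begin{exm}\label{exm}
Let $G$ be the $5$-cycle with consecutive weights $1,3,\varepsilon,3,\varepsilon$. For every $t>0$, the matrix $A+tA^3$ is a weighted complete graph with the eigenspaces of $A$. For small $\varepsilon>0$, moving from the best multiple of $A$ in the direction $A^3$ decreases the LogSpecT objective; see Appendix \ref{app-fail}.
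\end{exm}

The same failure occurs on almost every triangle-free topology.

\begin{proposition}\label{prop-fail}
Suppose that $G$ has no triangle and is not a star. On a nonempty open set of weights, no multiple of $A$ solves LogSpecT. For generic weights, there is a node $i$ such that no multiple of $A$ solves SpecT normalized at $i$.
\end{proposition}

To get past this failure, we determine the whole space
\[
\F(A)=\{S\in\R[A]:\diag(S)=0\},
\]
which can be computed from $C_\infty$. The answer depends on three integers.

\begin{definition}
A \emph{cover} is a subgraph whose components are single edges or odd cycles. Its \emph{size} is its number of nodes. Let $J$ be the set of sizes of covers in $G$, including $0$, and let $r=\max J$. If $G$ is not bipartite, let $g$ and $q$ be the smallest and largest odd elements of $J$.
\end{definition}

Thus $g$ is the length of a shortest odd cycle. For generic $A$, expanding the determinant shows that $\det A[U]\ne0$ exactly when $U$ is the node set of a cover \cite{Har}. Hence $\operatorname{rank}A=r$.

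\begin{theorem}\label{thm-order}
The nodes of any connected graph can be numbered so that $[j]$ is the node set of a cover for every $j\in J$. The set $J$ consists of the even integers in $[0,r]$ and, if $G$ is not bipartite, the odd integers in $[g,q]$.
\end{theorem}

\begin{theorem}\label{thm-structure}
Let $A$ be generic. Its nonzero eigenvalues $\lambda_1,\dots,\lambda_r$ are simple, and $\F(A)$ has dimension $\kappa=|[r]\setminus J|$. Moreover:
\begin{enumerate}
\item[{\rm (i)}] If $G$ is bipartite, then $A,A^3,\dots,A^{r-1}$ is a basis of $\F(A)$.
\item[{\rm (ii)}] If $G$ is not bipartite, then
\[
A^{a},A^{a+2},\dots,A^{g-2},\qquad a=\min\{1,\,q-r+2\},
\]
is a basis of $\F(A)$. The numbers $\lambda_i^2$ are distinct, and $r\ge2\kappa+1$.
\end{enumerate}
\end{theorem}

\begin{remark}
Apart from stars, $\kappa=1$ exactly when $g=3$ and $q\ge r-1$. Negative powers do occur: for a triangle with one leaf at each corner, $\F(A)$ is spanned by $A^{-1}$ and $A$. For an odd cycle $\kappa=(m-1)/2$, so the linear constraints leave about half of the spectrum free.
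\end{remark}

\section{Recovery Guarantee of the Sparsest-Graph Model}
A \textit{short broom} is a tree obtained from a star with at least two leaves by subdividing one edge once.

\begin{theorem}\label{thm-main}
Let $G$ be a connected non-bipartite graph, or a tree that is not a short broom. For generic $A$ and every separating filter, the optimal solution set of \eqref{P0} is $\{cA:c>0\}$.
\end{theorem}

\begin{remark}
The exclusions are needed. The components of a generic disconnected graph can be slightly rescaled, independently, without changing the eigenspaces.

In a short broom, let $b_2,b_3$ be the weights along the subdivided edge, starting at the center. Let $b_1^2$ be the sum of the squares of the other weights. If $b_3>b_1$, then $A^3-(b_1^2+b_2^2)A$ is a different positively weighted short broom with the same eigenspaces.
\end{remark}

\begin{remark}
Theorem \ref{thm-main} is consistent with Example \ref{exm}. The complete graph $A+tA^3$ has ten weights but only six free parameters, so it is not generic. The proof shows that a competitor with at most $|E|$ edges is generic up to scale, and that two generic graphs of the kinds considered cannot share their eigenspaces unless they are proportional.
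\end{remark}

\section{A Closed-Form Recovery Algorithm}
Let $G$ be non-bipartite. If we record each matrix of $\F(A)$ by its eigenvalues on the range of $A$, then Theorem \ref{thm-structure} gives
\begin{equation}\label{GRS}
\F(A)=\big\{\big(\lambda_i^a\,p(\lambda_i^2)\big)_{i\in[r]}:\ \deg p<\kappa\big\}.
\end{equation}
This is a generalized Reed--Solomon code. For $\kappa\ge2$, it determines the evaluation points $\lambda_i^2$ up to a M\"obius transformation \cite{SS}. Here the multipliers $\lambda_i^a$ are tied to the evaluation points. This locates the points $0$ and $\infty$, and leaves only $A$ and $A^{-1}$ up to scale. The Perron--Frobenius theorem decides between the two.

\begin{algorithm}[H]
\caption{Recovery of a non-bipartite graph}\label{algo}
\begin{algorithmic}[1]
\REQUIRE The spectral projectors $\Pi_i$ of $C_\infty$.
\ENSURE $\sum_i\mu_i\Pi_i$.
\STATE Compute $\F=\{f:\sum_if_i\diag(\Pi_i)=0\}$ and $\kappa=\dim\F$. Discard any index at which all of $\F$ vanishes. Give index $1$ to the projector with positive entries. If $\kappa=1$, take $0\ne\mu\in\F$ and go to line 7.
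\STATE For two disjoint sets of $\kappa-2$ indices, take a basis $f,f'$ of the subspace of $\F$ vanishing on the set, and form the ratios $f_i/f_i'$ off the set. Merge the two lists by a M\"obius map, and apply another to make all values finite. Call them $z_i$.
\STATE For two disjoint sets $I$ of $\kappa-1$ indices, take $0\ne f\in\F$ vanishing on $I$, and form $f_i/\prod_{j\in I}(z_i-z_j)$ for $i\notin I$. Merge the two lists by a scaling. Call the values $v_i$.
\STATE Find polynomials $(P,Q)\ne(0,0)$ with $\deg P\le2\kappa-1$, $\deg Q\le1$ and $P(z_i)=v_i^{-2}Q(z_i)$ for all $i$.
\STATE Let $L,L'$ be the distinct monic linear factors occurring in the reduced fraction $P/Q$, with $L'=1$ if there is only one.
\STATE Set $\mu_i=\sgn\big(v_iL(z_i)^{\kappa-1}\big)\,|L(z_i)/L'(z_i)|^{1/2}$. If $|\mu_1|$ is not the largest modulus, replace every $\mu_i$ by $1/\mu_i$.
\STATE Divide $\mu$ by $\mu_1$.
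\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm-algo}
For every connected non-bipartite $G$, generic $A$ and separating filter, Algorithm \ref{algo} returns $A/\lambda_{\max}(A)$. Given the eigendecomposition of $C_\infty$, it uses $\mathcal{O}(m^3)$ exact arithmetic operations, comparisons and square roots.
\end{theorem}

\begin{remark}
The proof uses only the conclusions of Theorem \ref{thm-structure}. These hold whenever finitely many integer polynomials in the weights are nonzero, so the algorithm succeeds off an algebraic hypersurface.
\end{remark}

\begin{remark}
The trees in Theorem \ref{thm-main} can also be recovered in polynomial time. Line 1 identifies the unit eigenvectors $x_i$ with $\lambda_i\ne0$. They have no zero entries, by Lemma \ref{lem-nowhere}. If $u$ is a leaf with neighbor $w$, then $\lambda_i=A_{uw}x_i(w)/x_i(u)$. Hence one of the $m^2$ matrices $\sum_i\frac{x_i(w)}{x_i(u)}x_ix_i^\top$ is a positive multiple of $A$. By Theorem \ref{thm-main}, any of them that is feasible for \eqref{P0} and has $m-1$ edges is such a multiple.
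\end{remark}

\section{Conclusion}
For generic weights, stationary signals determine every connected graph with an odd cycle and every tree other than a short broom. These graphs can be computed efficiently, including on topologies where SpecT and LogSpecT fail.

Two questions are not settled here. For bipartite graphs with cycles, we describe the ambiguity but do not decide when sparsity resolves it. Also, our algorithms assume the exact covariance matrix. A numerically stable version, with sample bounds like those in \cite{LZS}, remains to be found.

\newpage
\section*{\LARGE Appendix}
\begin{appendices}
The proofs follow the order of the statements, except that Theorem \ref{thm-algo} is proved before Theorem \ref{thm-main}, which uses it.

\section{Proof of Proposition \ref{prop-fail}}\label{app-fail}
Put $d=A\one$ and
\[
\tau_i=\frac{(A^3\one)_i}{d_i},\qquad \bar\tau=\frac{\sum_id_i\tau_i}{\sum_id_i},\qquad \Theta(A)=\frac1m\sum_i\tau_i-\bar\tau.
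\]
Since $G$ has no triangle, $A^3\in\mathcal{S}$, and $A^3$ commutes with $C_\infty$. Among the multiples $cA$, the LogSpecT objective is smallest at $c=\alpha m/\one^\top d$. Its derivative there in the direction $A^3$ is $-(\one^\top d)\Theta(A)$. So LogSpecT fails if $\Theta(A)>0$.

If $\Theta(A)\neq0$, the $\tau_i$ are not all equal, so $\tau_i>\bar\tau$ for some $i$. Then $A^3/(A^3\one)_i$ has a smaller SpecT objective than $A/d_i$.

The function $\Theta$ is rational over $\Q$ and continuous wherever $d>0$. It therefore suffices to find weights with $\Theta>0$ on some spanning subgraph without isolated nodes. An edge-minimal such subgraph is a forest of stars. It has at least two stars, because a triangle-free graph with a spanning star is a star.

Let star $k$ have $m_k$ nodes, degree sum $D_k$ and sum of squared weights $\theta_k$. On this star $A^3=\theta_kA$, so
\begin{equation}\label{stars}
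\Theta=\sum_k\theta_k\Big(\frac{m_k}{m}-\frac{D_k}{\sum_lD_l}\Big),
\end{equation}
and the brackets sum to zero. In Example \ref{exm} with $\varepsilon=0$, this gives $\Theta=1/35$.

Suppose that some star has at least two edges. Its $D_k$ can vary while $\theta_k=1$, so we can make every $\theta_k$ equal to $1$ with the brackets not all zero. Slightly scaling up a star with a positive bracket makes \eqref{stars} positive.

Otherwise the forest is a perfect matching. Join two of its edges into a path on four nodes with unit weights, and give the other edges weight $\sqrt{8/3}$. On the path $\tau=(3,\frac52,\frac52,3)$, and elsewhere $\tau_i=\frac83=\bar\tau$. Hence $\Theta=1/(3m)>0$. \qed

\section{Proof of Theorem \ref{thm-order}}
A \textit{lollipop} is an odd cycle together with a path, its \textit{tail}, that starts on the cycle and is otherwise disjoint from it. The last node of the tail is the \textit{end}. The tail may be trivial, in which case the end is a chosen node of the cycle. A \textit{system} is a node-disjoint union of a lollipop and a cover.

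A system with $s$ nodes contains covers of sizes $s$ and $s-1$: either match along a spanning path of the lollipop, or keep its cycle and match along the rest of the tail. A cover of odd size is itself a system.

\begin{lemma}\label{lem-delete}
Let $G$ be connected and non-bipartite with $m>g$, and put $s=\min\{q,m-1\}$. There is a node $v$ such that $G-v$ is connected, contains a cycle of length $g$, and contains a system with at least $s$ nodes.
\end{lemma}

\subsection{Deduction of the theorem}
If $G$ is bipartite, list the edges of a maximum matching first. Otherwise apply Lemma \ref{lem-delete} repeatedly, obtaining induced subgraphs $G=G_m\supset\dots\supset G_g$, where $G_j$ has $j$ nodes.

If the largest odd cover size of $G_j$ is less than $j$, then $G_{j-1}$ has the same largest odd cover size. If it equals $j>g$, then $G_{j-1}$ has covers of sizes $j-1$ and $j-2$. It follows that each of $G_q,G_{q-1},\dots,G_g$ has a spanning cover. Numbering $G_g$ along its cycle supplies the even sizes below $g$.

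For the sizes above $q$, let $A$ be generic and suppose that $\det A[U]\ne0$ with $|U|<r$. The Schur complement of $A[U]$ is a nonzero symmetric matrix, so it has a nonzero principal minor of order one or two. Hence adding one or two nodes to $U$ gives the node set of a larger cover. Start from $G_q$ and repeat. No size above $q$ is odd, so we pass through every even size in $(q,r]$.

The resulting chain contains all the sizes listed in the theorem. By the definitions of $g$, $q$ and $r$, there are no others. \qed

\subsection{Proof of Lemma \ref{lem-delete}}
Suppose that no such $v$ exists. Let $Z$ be any cycle of length $g$. It has no chord, and $G$ has no shorter odd closed walk. For $u\notin Z$, let $K_u$ be the component of $G-u$ containing $Z$.

\medskip\noindent\textbf{Claim 1.} \textit{No system with $s+1$ nodes has all of the following properties: its end $u$ is outside $Z$; the rest of its lollipop lies in $K_u$; and it has a nontrivial tail or a second odd cycle.}

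Suppose one does. If $G-u$ is connected, then $v=u$ works. Otherwise let $K\ne K_u$ be another component of $G-u$, and prolong the tail into $K$ as follows. While the current end has a neighbor $y\in K$ off the tail, append $y$. If $y$ lies in a component of the cover, append a spanning path of that component starting at $y$, and remove the component from the cover.

The system loses no nodes. The final end $v$ lies in $K$ and has all its neighbors on the tail. So $G-v$ is connected, and $v$ works.

\medskip\noindent\textbf{Claim 2.} \textit{No cover of size $s+1$ has two odd cycles.}

Otherwise one of its cycles, $C$, is not contained in $Z$. Let $u\in C$ be farthest from $Z$. Shortest paths to $Z$ from the other nodes of $C$ avoid $u$, so $C-u\subseteq K_u$. This contradicts Claim 1, with a trivial tail at $u$.

\medskip\noindent\textbf{The arc construction.} Suppose that a cover $M$ misses a node $u\in Z$. Start with $P=\{u\}$. As long as the next two nodes of $Z$ beyond an end of $P$ form an edge component of $M$, add them to $P$. Then $P$ is an arc with an odd number of nodes.

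Unless $P$ is all of $Z$, it has two distinct outer neighbors $x,y$ on $Z$. If $xx'$ is an edge component of $M$, then $x'\notin Z$, because $P$ is maximal and $Z$ has no chord. Matching along $P+x$ then gives a cover with the same size and cycles that contains $u$ and misses $x'$.

If both mates $x',y'$ exist, they are distinct, and \textit{from any node there is a path to $Z$ avoiding one of them}. Indeed, follow any path to $Z$, and step directly to $Z$ on first meeting $x'$ or $y'$.

\medskip\noindent\textbf{Case I: $q<m$.} Here $s=q$, and $M$ always denotes a cover of size $q$. No edge joins two nodes missed by $M$. Moreover:
\begin{quote}
$(*)$ If a missed node is adjacent to a cycle of $M$, then $M$ has no other cycle.
\end{quote}
Otherwise $M$ has at least three cycles, by parity. Replacing that cycle and the missed node by a matching would contradict Claim 2.

Call $(M,u)$ \textit{safe} if $M$ misses $u\notin Z$ and $K_u$ contains a cycle of $M$.

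\smallskip\textit{There is no safe pair.} Take one with $|K_u|$ largest. If $G-u$ is connected, then $v=u$ works. Otherwise $u$ has a neighbor $y\notin K_u$. By $(*)$, $y$ lies in an edge component $yy'$. Replacing $yy'$ by $uy$ gives a safe pair $(M',y')$ with $K_{y'}\supseteq K_u+u$, a contradiction.

\smallskip\textit{Some $M$ misses a node of $Z$.} If not, choose $M$ and a missed node $u$ with $|K_u|$ smallest. Since $K_u$ contains no cycle of $M$, a neighbor $y\in K_u$ of $u$ lies in an edge component $yy'$. Replace it by $uy$, so that $y'\in K_u\setminus Z$ is missed. The connected graph $G-K_u$ avoids $y'$ and contains the cycles of the cover. The new pair is not safe, so $K_{y'}\subseteq K_u-y'$, a contradiction.

\smallskip Apply the arc construction to such an $M$. The arc $P$ is not all of $Z$, since using $Z$ as a component would contradict Claim 2. Both $x$ and $y$ are covered, since otherwise matching along $P+x$ or $P+y$ gives a cover of size $q+2$.

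If both lie in edge components, a path from a cycle of $M$ to $Z$ avoids one of their mates, which gives a safe pair. If just one lies in an edge component, then a cycle of $M$ meets $Z$, and we again get a safe pair. So both lie on cycles. Rematching $P$ to miss the neighbor of $x$ and using $(*)$, we see that they lie on the same cycle $C$.

Let $x,t_1,\dots,t_{2k-1},y$ be the arc of $C$ of even length. Replacing it by the path $xPy$ turns $C$ into an odd cycle meeting $Z$. For any odd $i$, the nodes $t_j$ with $j\ne i$ can be matched along the old arc. This gives a cover of size $q$ missing $t_i$. Since no pair is safe, $t_i\in Z$ for all odd $i$.

These $t_i$ are interior nodes of the path $Z-P$, which joins $x$ to $y$ and has odd length $l<g$. As $Z$ has no chord, $t_1$ and $t_{2k-1}$ are the neighbors of $x$ and $y$ on this path. Their distance along it is the odd number $l-2$. So some $t_i,t_{i+2}$, with $i$ odd, are at an odd distance at most $l-2$ along it. Adding $t_{i+1}$ gives an odd closed walk of length at most $l<g$, a contradiction.

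\medskip\noindent\textbf{Case II: $q=m$.} Here $s+1=m$. Call an odd cycle $C$ \textit{nice} if $G-C$ has a perfect matching. By Claim 2, nice cycles exist. The cycle $Z$ is not nice. Otherwise, as $m>g$, an adjacent matching edge could serve as a tail, contrary to Claim 1.

\smallskip\textit{Suppose that some nice cycle meets $Z$.} Let $C$ be a shortest one, and let $M$ be a perfect matching of $G-C$. Leave $C$ along an edge of $Z$ not in $C$, and follow $Z$ until it first returns to $C$. Call this walk $W=x,p_1,\dots,p_k,p_{k+1}$, with $y=p_{k+1}$.

Suppose that $p_ip_{i+1}\notin M$ for some odd $i\le k$, and take the first such $i$. The mate $u$ of $p_i$ is outside $Z$, and the tail $x,p_1,\dots,p_i,u$ contradicts Claim 1. Hence $k$ is even and $p_1,\dots,p_k$ are matched along $W$. Also $x\ne y$, since otherwise $Z$ would be nice.

Let $W'$ be the arc of $C$ of odd length from $x$ to $y$. Replacing $W'$ by $W$ gives a nice cycle meeting $Z$, so $W$ is at least as long as $W'$. As $W\neq W'$, this forces $k\ge2$. Replacing $W$ by $W'$ in $Z$ gives an odd closed walk of length at most $g$. It is therefore a $g$-cycle $Z'$, which passes through $x$ and avoids $p_k$. The tail $x,p_1,\dots,p_k$ on $C$ contradicts Claim 1 applied to $Z'$.

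\smallskip\textit{Suppose that no nice cycle meets $Z$.} Take a nice cycle $C$ and a perfect matching $M$ of $G-C$. Grow a nontrivial tail from some $b\in C$ by appending edges of $M$ for as long as possible. Its end $u$ has all its neighbors in the lollipop, so $G-u$ is connected. By Claim 1, $u\in Z$.

Let $G'=G-(C-b)$. Shifting $M$ along the tail gives a perfect matching of $G'-u$. Apply the arc construction to it. The arc is not all of $Z$, since $Z$ is not nice. We obtain two mates $x',y'\notin Z$, and some path from $b$ to $Z$ avoids one of them, say $x'$. In particular $x'\neq b$.

The graph $G'-x'$ has a perfect matching. Its symmetric difference with $M$ contains an alternating path from $b$ to $x'$. The nodes of this path other than $b$ form whole edges of $M$. Using the path as the tail gives a spanning system that contradicts Claim 1. \qed

\section{Proof of Theorem \ref{thm-structure}}
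Number the nodes as in Theorem \ref{thm-order}, so that $\Delta_j=\det A[[j]]\ne0$ for $j\in J$. Define
\[
c_j=\sum_{|U|=j}\det A[U],\qquad \gamma_j=\sum_{|U|=j}\det A[U]\,\one_U.
\]
Both vanish for $j\notin J$. Replace $A$ by $D_tAD_t$, where $D_t=\Diag(t,t^2,\dots,t^m)$. The set $U=[j]$ alone contributes the lowest power of $t$. So, for $j\in J$ and $t\to0$,
\[
t^{-j(j+1)}\gamma_j\to\Delta_j\one_{[j]},\qquad t^{-j(j+1)}(c_j\one-\gamma_j)\to\Delta_j\one_{[m]\setminus[j]}.
\]
Hence each of the families
\begin{equation}\label{families}
\{\gamma_j: j\in J,\ j\ge1\}\qquad\text{and}\qquad\{c_j\one-\gamma_j: j\in J,\ j<m\}
\end{equation}
is linearly independent for some weights, and therefore for generic weights.

\medskip\noindent\textbf{The spectrum.} The gradient of $D\mapsto c_j(DAD)$, over diagonal matrices at $D=I$, is $2\gamma_j$. By the first family in \eqref{families} and the Jacobian criterion, the $c_j$ with $j\in J\setminus\{0\}$ are algebraically independent over $\Q$. The nonzero eigenvalues of $A$ are the roots of
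\[
\chi(x)=\sum_{j\in J}(-1)^jc_jx^{r-j}.
\]
A multiple root would be a root of $\chi'$, which does not involve $c_r$. Then $c_r$ would be algebraic over the other coefficients. So the roots are simple.

Suppose that $G$ is not bipartite and that $\lambda$ and $-\lambda$ are both roots. The terms with even $j$ and those with odd $j$ then vanish separately at $\lambda$. The first equation makes $\lambda$ algebraic over the $c_j$ with $j$ even. The second then makes $c_g$ algebraic over the other coefficients, which is impossible. So the $\lambda_i^2$ are distinct.

\medskip\noindent\textbf{The dimension.} Write $\operatorname{adj}(I+xA)=\sum_jB_jx^j$. Then $B_0=I$ and $B_j=c_jI-AB_{j-1}$, so $B_j$ is a polynomial of degree $j$ in $A$. The matrix $A$ has $s+1$ distinct eigenvalues, where $s=\min\{r,m-1\}$. Hence $B_0,\dots,B_s$ is a basis of $\R[A]$.

Expanding the diagonal cofactors gives $\diag(B_j)=c_j\one-\gamma_j$. By the second family in \eqref{families}, the $B_j$ with $j\in[r]\setminus J$ form a basis of $\F(A)$. These $\kappa$ indices are odd. If $G$ is not bipartite, $g$ is a further odd element of $[r]$, so $r\ge2\kappa+1$.

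\medskip\noindent\textbf{The basis of powers.} The listed positive powers have zero diagonal, because $G$ has no closed walks of those lengths. Negative powers are listed only when $q<r$, so that $r$ is even. Let $\Pi_0$ be the projector onto $\ker A$. For large $x$,
\[
(\Pi_0)_{vv}+\sum_{k\ge1}(-1)^{k-1}x^{-k}(A^{-k})_{vv}=\big((I+xA)^{-1}\big)_{vv}=\frac{x^{-r}\det(I+xA[[m]\setminus\{v\}])}{x^{-r}\det(I+xA)}.
\]
The numerator and denominator are polynomials in $1/x$ with no odd term of degree below $r-q$. The denominator has constant term $c_r\ne0$. Thus $\diag(A^{-k})=0$ for all odd $k<r-q$.

By Theorem \ref{thm-order}, each list has exactly $\kappa$ members. A linear dependence among them would give a nonzero polynomial of degree at most $2\kappa-2<r$ vanishing at $\lambda_1,\dots,\lambda_r$. So each list is a basis. \qed

\section{Proof of Theorem \ref{thm-algo}}
By Theorem \ref{thm-structure}, line 1 discards exactly the kernel of $A$ and produces the space \eqref{GRS}. By the Perron--Frobenius theorem, $\lambda_1=\lambda_{\max}(A)$. The case $\kappa=1$ is immediate. Let $\kappa\ge2$ and put $y_i=\lambda_i^2$. These are $r\ge2\kappa+1$ distinct positive numbers.

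\smallskip\noindent\textbf{Line 2.} The elements of \eqref{GRS} vanishing on a set $I$ of $\kappa-2$ indices have the form $\lambda_i^a\prod_{j\in I}(y_i-y_j)$ times an affine function of $y_i$. So $f_i/f_i'$ is a M\"obius function of $y_i$ for $i\notin I$. The two lists share $r-2\kappa+4\ge5$ indices, and any three determine the map that merges them. Thus $z_i$ is the image of $y_i$ under a single M\"obius map. Write its inverse as $y=L_0(z)/L_\infty(z)$, with $L_0,L_\infty$ linearly independent affine functions.

\smallskip\noindent\textbf{Line 3.} Substituting in \eqref{GRS} gives
\[
\F=\big\{\big(\lambda_i^aL_\infty(z_i)^{1-\kappa}p(z_i)\big)_i:\deg p<\kappa\big\}.
\]
The two lists in line 3 share $r-2\kappa+2\ge3$ indices. So they merge to
\begin{equation}\label{v}
v_i=c\,\lambda_i^aL_\infty(z_i)^{1-\kappa}
\end{equation}
for some $c\ne0$.

\smallskip\noindent\textbf{Lines 4 and 5.} Since $a+2\kappa-2=g-2$, we have $v_i^{-2}=R(z_i)$, where
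\[
R=c^{-2}L_0^{-a}L_\infty^{\,g-2}.
\]
If $a<0$, this is a polynomial of degree at most $2\kappa-2$. If $a=1$, it equals $c^{-2}L_\infty^{2\kappa-1}/L_0$. In both cases $R=P_0/Q_0$ for a solution $(P_0,Q_0)$ of line 4.

For any solution $(P,Q)$, the polynomial $PQ_0-P_0Q$ has degree at most $2\kappa$ and at least $2\kappa+1$ roots. So it is zero, $Q\ne0$, and $P/Q=R$. The exponents $-a$ and $g-2$ are odd, hence nonzero. Therefore $\{L,L'\}$ equals $\{L_0,L_\infty\}$ up to scalars.

\smallskip\noindent\textbf{Lines 6 and 7.} As $y_i>0$, the numbers $L_0(z_i)$ and $L_\infty(z_i)$ have the same sign. By \eqref{v}, the signs computed in line 6 are those of the $\lambda_i$, up to a common sign. Hence $\mu\propto(\lambda_i)_i$ or $\mu\propto(1/\lambda_i)_i$. Since $|\lambda_1|$ is strictly the largest modulus, the test in line 6 leaves the first alternative. Line 7 then gives $\mu_i=\lambda_i/\lambda_1$.

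\smallskip The algorithm solves a bounded number of linear systems of order $\mathcal{O}(m)$. Line 5 needs only polynomial greatest common divisors and one quadratic equation. Together with forming the output, this costs $\mathcal{O}(m^3)$ operations. \qed

\section{Proof of Theorem \ref{thm-main}}
\subsection{Sparse competitors are generic}
Let $\mathcal{L}$ be the space of matrices in $\R[A]$ supported on $E$. We first show that $\mathcal{L}=\R A$.

Suppose that $G$ is a tree and $T\in\mathcal{L}$. For each path $u,v,w$, the $(u,w)$ entry of $AT=TA$ reads $A_{uv}T_{vw}=T_{uv}A_{vw}$. So $T\in\R A$.

Suppose that $G$ is not bipartite. The space $\mathcal{L}$ has a basis with entries in the field $\Q(A)$ generated by the weights. Let $T$ be a basis element, and let $t$ be small and transcendental over $\Q(A)$. Then $A+tT$ has positive weights and the same eigenspaces as $A$. It is generic, because a polynomial relation among its weights would hold identically in $t$, and so at $t=0$. Algorithm \ref{algo} sees only the eigenspaces, so Theorem \ref{thm-algo} gives $A+tT\propto A$. Thus $T\in\R A$.

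\medskip Now let $S$ be feasible for \eqref{P0}, with a support graph $H$ that has at most $|E|$ edges. We must show that $S\propto A$. The graph $H$ is connected, since $A\in\R[S]$.

Scale $S$ so that one weight equals $1$. The line $\mathcal{L}$ is the intersection of $\R[S]$ with a coordinate subspace, so it is defined over $\Q(S)$. Hence $\Q(S)$ contains all ratios of weights of $A$, and has transcendence degree at least $|E|-1$. The remaining weights of $S$, at most $|E|-1$ in number, are therefore algebraically independent. After multiplying by a positive number transcendental over $\Q(S)$, we may assume that \textit{$S$ is generic on $H$}.

Theorem \ref{thm-structure} now applies to both matrices. Each is a combination of odd powers of the other, so $\ker S=\ker A$.

\subsection{Non-bipartite graphs}
Let $G$ be non-bipartite. If $H$ were bipartite, then $A$ would be an odd polynomial in $S$, and $G$ would be bipartite. So Theorem \ref{thm-algo} applies to both $A$ and $S$, with the same input. Hence $S\propto A$.

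\subsection{Trees}
\begin{lemma}\label{lem-nowhere}
An eigenvector of a generic tree with eigenvalue $\lambda\ne0$ has no zero entry.
\end{lemma}
\begin{proof}
Otherwise it vanishes at a node $v$ and not at some neighbor of $v$. By the eigenvalue equation at $v$, it is nonzero on two components of $G-v$, and $\lambda$ is an eigenvalue of both. These components involve disjoint sets of weights, so $\lambda$ is algebraic over $\Q$. Then $\det(\lambda I-A)$ is a polynomial in the weights with algebraic coefficients and constant term $\lambda^m\neq0$. It cannot vanish at generic weights.
\end{proof}

Let $G$ be a tree and suppose that $S\not\propto A$. We show that $G$ is a short broom. The graph $H$ is connected with at most $m-1$ edges, so it is a tree. Since $\dim\F(A)\ge2$, both matrices have rank $r\ge4$, and neither tree is a star.

Call two leaves with a common neighbor \textit{twins}. Two nodes of a weighted tree are twins exactly when they support a kernel vector. So $G$ and $H$ have the same twins.

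\medskip\noindent\textbf{Step 1: two pendant edges of $H$.} Let $u,u'$ be leaves of $H$ with distinct neighbors $w,w'$. These four nodes are distinct. The matrix $S$ commutes with $X=(xI-A)^{-1}$, and the $(u,u')$ entry of this identity reads
\[
S_{uw}X_{wu'}=X_{uw'}S_{w'u'}.
\]
Let $P$ be the path in $G$ from $u$ to $w'$, and $P'$ the path from $w$ to $u'$. Write $\phi$ for weighted characteristic polynomials. In a tree, the cofactor expansion gives $X_{uw'}\propto\phi_{G-P}(x)/\phi_G(x)$, and likewise for $P'$. Hence $\phi_{G-P}=\phi_{G-P'}$.

Comparing degrees shows that $P$ and $P'$ have equally many nodes. Comparing sums of squared roots shows, by genericity, that they meet the same edges of $G$. A node lies on at least two of those edges exactly when it belongs to the path and is not a leaf of $G$. So $P$ and $P'$ arise from one path of non-leaves by adding equally many leaves.

That number is not zero, since the four ends are distinct. It is not two, since then $w$ would have a twin and be a leaf of $H$. Hence
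\[
P=\ell_1,p_1,\dots,p_2\qquad\text{and}\qquad P'=p_1,\dots,p_2,\ell_2,
\]
where $\ell_1,\ell_2$ are leaves of $G$ and $p_1\ne p_2$. The edges $uw$ and $u'w'$ join the ends of $P$ to those of $P'$. So they form either $\{\ell_1p_1,\ell_2p_2\}$ or $\{\ell_1\ell_2,p_1p_2\}$.

\medskip\noindent\textbf{Step 2: the first alternative is impossible.} In that case $\ell_1p_1$ is a pendant edge of both trees. Let $x_i$ be an eigenvector for $\lambda_i\neq0$. By Lemma \ref{lem-nowhere}, $\lambda_i$ is a fixed multiple of $x_i(p_1)/x_i(\ell_1)$. The corresponding eigenvalue of $S$ is a fixed multiple of this ratio or of its inverse. Since $S\not\propto A$, we get $S\propto A^{-1}$.

The positive eigenvector of $A$ must then give the spectral radius of the nonnegative matrix $S$. This forces all the $|\lambda_i|$ to be equal, which is impossible for $r\ge4$ simple eigenvalues.

\medskip\noindent\textbf{Step 3: the shape of the trees.} In the second alternative, $(u,u')$ is $(\ell_1,p_1)$ or $(p_2,\ell_2)$. So, of any two leaves of $H$ with distinct neighbors, exactly one is a leaf of $G$. This cannot hold for all pairs among three leaves. Hence exactly two nodes of $H$ are adjacent to leaves. Since $S$ is generic, the same argument applies to $G$. Each tree is therefore a path with leaves attached at its two ends.

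By symmetry assume $u=\ell_1$ and $w=\ell_2$. Let $T$ be the set consisting of $\ell_1$ and its twins. It is the set of leaves at $p_1$ in $G$, and the set of leaves at $\ell_2$ in $H$. Thus \textit{$\ell_2$ has exactly one neighbor in $H$ outside $T$}. Also, $\ell_2$ is not a leaf of $H$, so it has no twin.

\medskip\noindent\textbf{Step 4: the path is short.} The graph $G-T$ is a path from $p_1$ to $\ell_2$. Label its nodes $2,3,\dots,k$, where $k\ge4$, with coordinate vectors $e_2,\dots,e_k$. Let $e_1$ be the unit vector along $\sum_{\ell\in T}A_{\ell p_1}e_\ell$. On $e_1,\dots,e_k$, the matrix $A$ acts as a weighted path with weights $b_1,\dots,b_{k-1}$, where $b_1^2=\sum_{\ell\in T}A_{\ell p_1}^2$. Moreover, $Se_1\propto e_k$.

Suppose that $k\ge5$. The three-term recurrence gives $e_3\propto\phi_2(A)e_1$ and $e_5\propto\phi_4(A)e_1$, where
\[
\phi_2(x)=x^2-b_1^2,\qquad\phi_4(x)=x^4-(b_1^2+b_2^2+b_3^2)x^2+b_1^2b_3^2.
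\]
As $S$ commutes with $A$, we obtain $S_{k3}\propto\phi_2(A)_{kk}$ and $S_{k5}\propto\phi_4(A)_{kk}$. The right-hand sides are integer polynomials in the weights, containing the monomials $b_{k-1}^2$ and $b_{k-1}^4$ respectively. So both are nonzero.

For $k=5$ this contradicts $\diag(S)=0$. For $k\ge6$ it gives $\ell_2$ two neighbors in $H$ outside $T$, contrary to Step 3. Hence $k=4$, and $G$ is a short broom. \qed
\end{appendices}
\end{document}
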